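# Parametric Rates from Cube-Root Trees: Model Combination with Random Oblique Splits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy regression trees estimate their split points at the cube-root rate, and weighted averages of their predictions can inherit this rate. We show that combining trees grown on the same sample can restore the parametric rate. We study trees of any fixed depth that make least squares splits along random linear combinations of $L$ covariates. We assume a smooth design, bounded outcomes, and directions confined to a compact set on which the population splits are unique, nondegenerate and in general position. If $L\ge3$ and the directions have a bounded joint density, smooth weighted averages of the forest's predictions are $\sqrt n$-normal around their population counterparts, and the ordinary bootstrap is consistent. If $L\ge4$, the density is smooth and a transversality condition holds, the same is true of the prediction at a point. Neither threshold can be lowered: in an example with one covariate fewer per split, no estimator attains the parametric rate locally uniformly. The results require no subsampling, honesty or smoothing of the splitting criterion. We apply them to forest estimates of promotional lift.

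# 1 Introduction

Applied demand studies often fit a flexible predictor and then report an average of its predictions. Bajari, Nekipelov, Ryan and Yang (2015), for example, estimate promotional lift by training on unpromoted observations and predicting the promoted ones. A random forest receives about two thirds of the weight in their combined model. They argue that, although trees have cube-root asymptotics, averaging and model combination deliver a $\sqrt n$ rate, a normal limit and a valid bootstrap.

This does not hold in general. The error in a split point enters the leaf values at first order (Banerjee and McKeague, 2007), and Section 4 gives a weighted average of one tree's predictions that converges at exactly $n^{1/3}$. The question behind the claim remains: can an average of greedy trees, all grown on the full sample, converge at the parametric rate?

We show that it can, and that the relevant quantity is the dimension of the set of split directions. Under our regularity conditions, any dimension greater than one suffices for weighted averages of predictions. Random combinations of three covariates meet this requirement, and combinations of two can fail. For the prediction at a point, the threshold is four covariates. In particular, an arbitrarily small random tilt of the splits makes the weighted averages of a regular axis-aligned forest $\sqrt n$-normal.

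The mechanism is geometric. The error in a split is driven by the roughly $n^{2/3}$ observations in a thin slab around the splitting hyperplane. Slabs with different directions share only about $n^{1/3}$ observations. Two trees on the same sample therefore make nearly independent errors, with covariance of order $n^{-1}$. Averaging removes the nonlinear part of each error and leaves a sample mean.

Our results have two limits. First, the target is the population forest of the same depth, which in general differs from the regression function. Second, directions at which population splits tie or degenerate are excluded. Breiman's (2001) forest with random linear combinations is thus covered only after such draws are trimmed.

Section 2 defines the forest. Section 3 reviews earlier work and proves the main theorem. Section 4 shows that the thresholds are sharp, Section 5 treats lift, and Section 6 concludes.

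# 2 Model

## 2.1 Trees and Forests

We observe $n$ independent draws of $(X,Y)\sim P$, with $X\in\mathcal X\subset\mathbb R^d$. Let $P_n$ be the empirical distribution, and let $P_n^*$ be that of a bootstrap sample of size $n$. We write $Qf=\int f\,dQ$.

A unit vector $u$ and a threshold $s$ divide a cell $R$ into $R^-=R\cap\{u'x\le s\}$ and $R^+=R\setminus R^-$. Under a distribution $Q$, the least squares split maximizes the gain

$$G_Q(R,u,s)=\frac{\{Q(Y1_{R^-})\}^2}{Q(R^-)}+\frac{\{Q(Y1_{R^+})\}^2}{Q(R^+)},\qquad 0/0=0. \tag{1}$$

A *draw* $\omega$ lists $m$ candidate directions for each internal node of a binary tree of depth $K$. Starting from $\mathcal X$, each node maximizes (1) over its candidates and all thresholds. Ties among thresholds are broken by any measurable rule depending on $(Q,R,u)$, and ties among candidates by their order. Each leaf predicts the $Q$-mean of $Y$ in its cell. The numbers $d,m,K$ are fixed.

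Let $\theta(x;Q,\omega)$ be the resulting prediction. For a distribution $\Pi$ of draws, the forest is

$$F(x;Q)=\int\theta(x;Q,\omega)\,\Pi(d\omega).$$

For a probability density $w$ on $\mathcal X$ and a point $x_0\in\mathcal X$, we consider two targets:

$$\text{(a)}\quad\Phi(Q)=\int F(x;Q)w(x)\,dx,\qquad\qquad\text{(b)}\quad\Phi(Q)=F(x_0;Q).$$

**ASSUMPTION 1** *The set $\mathcal X$ is a compact box on which $X$ has a positive density $p$. We have $|Y|\le1$ and $\mathrm{Var}(Y\mid X)\ge v_0>0$. The functions $p$, $w$, $E[Y\mid X=x]$ and $E[Y^2\mid X=x]$ are restrictions of $C^4$ functions.*

## 2.2 Split Directions

Call a draw *regular* if the following hold at every internal node of the population tree $\theta(\cdot;P,\omega)$.

1. The gain has a unique maximizing candidate and threshold.
2. At each point of the closed cell, those faces of $\mathcal X$, ancestor hyperplanes and new hyperplane that contain the point have linearly independent normals.
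3. The second derivative of the gain in $s$ is negative at the maximizer.

Conditions 1 and 3 are the usual ones for cube-root asymptotics. For axis-aligned splits, condition 2 follows from condition 1.

**ASSUMPTION 2** *The distribution $\Pi$ is concentrated on a compact set of regular draws.*

Let $\vartheta(u,v)\in[0,1]$ be the sine of the angle between two directions. A measure is *$\alpha$-diffuse with constant $A$* if it gives mass at most $A\delta^\alpha$ to $\{u:\vartheta(u,v)\le\delta\}$ for every $v$ and $\delta>0$. For a signed measure on directions and other variables, this refers to the direction marginal of its total variation. Surface measure on the unit sphere of an $L$-dimensional subspace is $(L-1)$-diffuse.

**ASSUMPTION 3** *For target (a), $\Pi$ has a bounded density with respect to a product of copies of an $\alpha$-diffuse measure, where $\alpha>1$.*

*For target (b), $\Pi$ is a finite mixture of laws with smooth densities on products of unit spheres of $L$-dimensional subspaces, where $L\ge4$. Moreover, on the support of each component, whenever a node's population split $(u,s)$ satisfies $u'x_0=s$, the gradient of $u'x_0-s$ with respect to $u$ along its sphere is nonzero. Here $s$ is regarded as a function of $u$.*

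## 2.3 Examples

**Tilted forests.** Take a standard forest whose candidates are $m$ distinct random coordinate axes, and suppose that its finitely many draws are regular. Replace each candidate independently by a direction with a smooth density on a small cap around it, within an $L$-dimensional coordinate subspace. We show below that regularity is an open property, so Assumption 2 holds for all sufficiently small caps.

For instance, let $X$ be uniform on a cube and $E[Y\mid X]=\beta_0+\beta'X$. Suppose that no slope is zero and that no ratio $|\beta_j/\beta_k|$ of two different slopes is an integer power of two. In any box, the gain along axis $j$ is a parabola that peaks at the midpoint. Its height is proportional to the square of $\beta_j$ times the side length. The axis-aligned draws are therefore regular for every $K$ and $m$.

**Random linear combinations.** Breiman's Forest-RC combines $L$ randomly chosen covariates with coefficients uniform on $[-1,1]$. His experiments use $L=3$. Conditional on any compact set of regular draws of positive probability, this scheme satisfies Assumptions 2 and 3 for target (a) when $L\ge3$. If almost every draw is regular, the discarded fraction can be made arbitrarily small. The retained set depends on $P$.

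# 3 Model Averaging and Rates of Convergence

The general theory of cube-root estimators is due to Kim and Pollard (1990). Bühlmann and Yu (2002) and Banerjee and McKeague (2007) develop it for a single split, and the former study how bagging smooths that split. The ordinary bootstrap typically fails in such problems (Abrevaya and Huang, 2005). Banerjee, Durot and Sen (2019) and Shi, Lu and Song (2018) average cube-root estimators over disjoint subsamples. They obtain normal limits at rates between $n^{1/3}$ and $n^{1/2}$.

The central limit theorems for forests of Mentch and Hooker (2016) and Wager and Athey (2018) use subsamples that are a vanishing fraction of the data. They either center at the estimator's expectation or require honest trees. Cattaneo, Klusowski and Underwood (2023) use partitions that ignore the outcomes. For greedy oblique splits, Cattaneo, Chandak and Klusowski (2024) bound the risk of a forest by that of its trees, which gives no gain in rate.

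The closest analogue of our result is in monotone estimation, where integrals of a cube-root estimator can be $\sqrt n$-normal (Huang and Wellner, 1995; Groeneboom, Hooghiemstra and Lopuhaä, 1999). We borrow from that literature the use of strong approximation to control a maximizer (Durot, 2002). Lemma 5 adapts the Fourier argument used for projections of measures (Mattila, 2015). The new steps are Lemmas 3 and 4, which decouple splits in different directions, simultaneously over data-dependent cells.

**Notation.** Throughout, $Q_n$ is either $P_n$ or $P_n^*$, and

$$\Delta_n=Q_n-P,\qquad T=(\log n)^2,\qquad \|f\|^2=Pf^2.$$

An event is *overwhelming* if its complement has probability $O(n^{-D})$ for every $D$. We write $A_n\prec a_n$, or $A_n=O_\prec(a_n)$, if $\{|A_n|\le n^\varepsilon a_n\}$ is overwhelming for every $\varepsilon>0$. Such bounds survive a union over polynomially many cases. The positive constants $c,C$ may change from line to line.

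**LEMMA 1** *Let $\mathcal F_n$ be a uniformly bounded class covered by $n^{O(1)}$ brackets of $L^1(P)$ width $1/n$. With overwhelming probability, for all $f\in\mathcal F_n$,*

$$|\Delta_nf|\le T\,(n^{-1/2}\|f\|+n^{-1}). \tag{2}$$

*One can also construct $\mu_n=n^{-1}\sum_{i\le N}W_i\delta_{(X_i,Y_i)}$ such that, simultaneously over $\mathcal F_n$,*

$$(Q_n-\mu_n)f\prec n^{-1/2}|Pf|+n^{-3/4}\|f\|+n^{-1}. \tag{3}$$

*Here $N$ is Poisson$(n)$. The weights are $W_i=1$ for $P_n$ and i.i.d. Poisson$(1)$ for $P_n^*$. The count, weights and observations are independent.*

*Proof:* For one function, (2) is Bernstein's inequality with exponent $(\log n)^{3/2}$. For $P_n^*$, apply it again conditionally on the data, after bounding $P_nf^2$ in the same way.

For (3), extend the sample. In the bootstrap case, obtain $W_1,\dots,W_n$ by stopping the resampling after an independent Poisson$(n)$ number of draws, and generate any further weights afresh. Then $n(Q_n-\mu_n)f$ consists of at most two sums of $O_\prec(\sqrt n)$ conditionally i.i.d. terms, and Bernstein's inequality gives (3). A union bound over bracket endpoints makes both statements simultaneous, since $Q_n$ and $\mu_n$ give each bracket width $O_\prec(1/n)$. *Q.E.D.*

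Because $p$ is bounded, the lemma covers bounded sums of functions $(a+by)1_R$ in which $R$ is cut out by at most $K$ half-spaces.

## Regression tree model

Near any point of a closed cell, condition 2 lets us use the active affine functions as coordinates. A partition of unity then shows that integrals of $C^4$ functions over a cell and its children are $C^4$ in the directions and thresholds.

By condition 1, both children have positive probability and different means. Otherwise the gain would equal its minimum, the value of not splitting. By continuity and the implicit function theorem, a small change in the cell and candidates preserves the winning candidate. The optimal threshold remains unique and nondegenerate, and is $C^3$. Induction down the tree shows that regularity is an open property.

Since $\Phi$ is linear in $\Pi$, a finite smooth partition of unity reduces the problem to a product of small closed caps, on which the winning candidates are fixed. The map $(a,b)\mapsto a^2/b$ is Lipschitz on $|a|\le b$, so (2) gives $\sup|G_{Q_n}-G_P|\prec n^{-1/2}$. Hence, with overwhelming probability and for all draws at once, the sample tree selects the same candidates and nearby thresholds.

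We may therefore integrate out the losing candidates. From now on each node has one direction, and $\Pi$ has a density $q$ with respect to a product of measures on caps. We write $\nu$ for each of these measures.

Fix a node and its ancestors' directions. Let $r$ be the vector of ancestor thresholds, ranging over a small closed ball around its population value $r_0$. Let $R=R(r)$ be the cell. For a direction $u$, let $s=s(r,u)$ and $\hat s(r,u)$ be the population and sample maximizers *for this cell*. All constants below are uniform in $r$, $u$ and the ancestors' directions.

Write $R^\pm_\delta$ and $\theta_\pm(\delta)$ for the children and their population means at threshold $s+\delta$. Omit $\delta$ when it is zero, and let a dot denote differentiation. Define

$$\chi_\delta=\sum_\pm\{2\theta_\pm(\delta)y-\theta_\pm(\delta)^2\}1_{R_\delta^\pm},\qquad \varphi=\sum_\pm2\dot\theta_\pm(y-\theta_\pm)1_{R^\pm},$$

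$$e(y)=e_0+e_1y=(\theta_--\theta_+)(2y-\theta_--\theta_+),\qquad f_\delta=e(y)(1_{R^-_\delta}-1_{R^-}).$$

Expanding the coefficients of $\chi_\delta$ gives

$$\|\chi_\delta-\chi_0\|\le C|\delta|^{1/2},\qquad\|\chi_\delta-\chi_0-f_\delta-\delta\varphi\|\le C|\delta|^{3/2}.$$

The first-order condition for $s$ gives $Pf_\delta=O(\delta^2)$. For small $\delta$, Taylor's formula in (1) yields, with overwhelming probability,

$$G_{Q_n}(s+\delta)=G_P(s+\delta)+\Delta_n\chi_\delta+O(T^2/n).$$

At $\delta=\hat s-s$, this and (2) imply $c\delta^2\le CT|\delta|^{1/2}n^{-1/2}+CT^2/n$. Thus, with overwhelming probability,

$$\sup_{r,u}|\hat s(r,u)-s(r,u)|\le CT^{2/3}n^{-1/3}. \tag{4}$$

By induction, the sample ancestor thresholds satisfy $\hat r-r_0\prec n^{-1/3}$.

Put $h=-\partial_s^2G_P(s)$, $\hat\lambda=n^{1/3}\Delta_n\varphi$ and $\widehat M(t)=n^{2/3}\Delta_nf_{n^{-1/3}t}$. The same expansion gives, simultaneously over $r$, $u$ and $|t|\le T$,

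$$n^{2/3}\{G_{Q_n}(s+n^{-1/3}t)-G_{Q_n}(s)\}=-\tfrac12ht^2+\hat\lambda t+\widehat M(t)+O_\prec(n^{-1/3}). \tag{5}$$

Define $M$ as $\widehat M$ with $\mu_n$ in place of $Q_n$. By (3),

$$\sup_{r,u,|t|\le T}|M(t)-\widehat M(t)|\prec n^{-1/4}. \tag{6}$$

The process $M$ has independent centered increments. Its variance per unit time is $\sigma^2+O(Tn^{-1/3})$, where

$$\sigma^2=E[W_1^2]\int_{R\cap\{u'x=s\}}E[e(Y)^2\mid X=x]\,p(x)\,dS(x)$$

and $dS$ is surface measure. Both $h$ and $\sigma$ are Lipschitz in $(r,u)$ and bounded away from zero. We add a subscript $u$ when the direction matters.

## The limiting split

Let $B$ be a two-sided Brownian motion with variance $\sigma^2$ per unit time. Let $\tau^\circ$ maximize $V^\circ(t)=B(t)-ht^2/2$, and put $\pi(z)=\Pr(\tau^\circ\ge z)$. The variable $\tau^\circ$ is $(2\sigma/h)^{2/3}$ times a Chernoff variable, whose density is symmetric and bounded, with a bounded derivative (Groeneboom, 1989).

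For a function $V$ on $[-T,T]$, define

$$D_z(V)=\sup_{[z,T]}V-\sup_{[-T,z]}V.$$

The sign of $D_z$ records on which side of $z$ the maximizer lies. The next lemma gives its linear response to a perturbation.

**LEMMA 2** *For $|z|\le T/2$ there is a function $k(z,\cdot)$ on $[-T,T]$, bounded by $CT$, with the following properties. The functional $\Lambda_zg=\int k(z,t)\,dg(t)$ satisfies $|\Lambda_zg|\le CT\sup|g|$ for right-continuous $g$ of bounded variation. For real $\gamma$ and absolutely continuous $g$,*

$$\left|\Pr\{D_z(V^\circ+g)\ge\gamma\}-\pi(z)-\Lambda_zg\right|\le C\left(T|\gamma|+\int\dot g^2+n^{-2}\right). \tag{7}$$

*Moreover,*

$$\int k(z,t)\,dt=-\dot\pi(z)/h+O(T/n). \tag{8}$$

*Proof:* Let $D^\infty$ be $D_z(V^\circ)$ with the suprema taken over half-lines. Put $S=\sup\{|t|:V^\circ(t)\ge V^\circ(z)\}$. Gaussian maximal inequalities give $\Pr(S>x)\le Ce^{-cx^3}$ for $x\ge T$.

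For $\gamma>0$, let $\varsigma$ be the first $t\ge z$ at which $V^\circ(t)\ge\sup_{(-\infty,z]}V^\circ-\gamma$. This is a stopping time for the increments of $B$, and $|\varsigma|\le S$ when it is finite. If $|D^\infty|\le\gamma$, then $\varsigma$ is finite and the process never rises more than $2\gamma$ above $V^\circ(\varsigma)$.

Over the next unit of time the drift is at least $-h(1+|\varsigma|)$. Restrict to a time interval of length $(1+|\varsigma|)^{-2}$ and rescale. The maximum of a Brownian motion with bounded constant drift on $[0,1]$ has a bounded density, so the conditional probability is at most $C(1+|\varsigma|)\gamma$. Hence

$$\Pr(|D^\infty|\le\gamma)\le CT\gamma. \tag{9}$$

Define $k(z,\cdot)\in L^2(\mathbb R)$ by $E[1\{\tau^\circ\ge z\}\int f\,dB]=\sigma^2\int kf$ for all $f\in L^2(\mathbb R)$. Its $L^2$ norm is at most $1/\sigma$. Let $g$ be smooth with compact support. By the Cameron–Martin formula, $\int k\dot g$ is the derivative at $\varepsilon=0$ of $\Pr\{\arg\max(V^\circ+\varepsilon g)\ge z\}$. By (9), its absolute value is at most $CT\sup|g|$. Thus $k$ has a left-continuous version whose total variation and supremum are at most $CT$. Restrict it to $[-T,T]$. Integration by parts gives the bound on $\Lambda_z$.

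Inequality (7) is trivial if $I=\int\dot g^2>1$. Otherwise, the Cameron–Martin density $\mathcal L$ satisfies

$$E(\mathcal L-1)^2\le CI,\qquad E\left(\mathcal L-1-\sigma^{-2}\textstyle\int\dot g\,dB\right)^2\le CI^2.$$

It follows that $E[1\{\tau^\circ\ge z\}\mathcal L]=\pi(z)+\Lambda_zg+O(I)$. The events $\{\tau^\circ\ge z\}$ and $\{D_z(V^\circ)\ge\gamma\}$ differ on an event $\mathcal A$ contained, up to a null set, in $\{S>T\}\cup\{|D^\infty|\le|\gamma|\}$. Also $E[1_{\mathcal A}\mathcal L]\le2\Pr(\mathcal A)+CI$. This proves (7).

Finally, take $g(t)=t/n$ and $\gamma=0$. On the whole line, this perturbation shifts the law of the maximizer by $1/(nh)$. Then (7) gives (8). *Q.E.D.*

## Improvement of rates by averaging over directions

Let $V_{u,\lambda}(t)=M_u(t)+\lambda t-h_ut^2/2$. In the units of (5), an error of order $n^{-1/2}$ in a threshold has order $n^{-1/6}$. We now show that the nonlinear part of the error averages to less than this.

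**LEMMA 3** *Fix nonrandom $r$, $|\lambda|\le n^{-1/8}$ and $|\gamma|\le2n^{-2/9}$, and put*

$$\xi(u,z)=1\{D_z(V_{u,\lambda})\ge\gamma\}-\pi_u(z)-\Lambda_{u,z}(M_u+\lambda t).$$

*Let $\rho$ be a nonrandom positive measure on pairs $(u,z)$ with $|z|\le T/2$. Suppose that it is $\alpha$-diffuse with constant $O_\prec(1)$, where $\alpha>1$. Then, for any $\frac12<\beta<\min(\frac23,\frac\alpha2)$,*

$$\int\xi\,d\rho\prec n^{-\beta/3}.$$

*Proof:* Fix an even integer $\ell$ and points $(u_i,z_i)$, $i\le\ell$, with pairwise nonparallel directions. Put

$$\vartheta_i=\min_{j\ne i}\vartheta(u_i,u_j),\qquad a_i=n^{-1/3}/\vartheta_i\ge n^{-1/3}.$$

The variable $\xi_i=\xi(u_i,z_i)$ depends only on the points of $\mu_n$ in the slab

$$S_i=\{x\in R:|u_i'x-s(r,u_i)|\le Tn^{-1/3}\}.$$

The sets $A_i=S_i\setminus\bigcup_{j\ne i}S_j$ are disjoint. Let $\mathcal G$ be generated by the points outside $\bigcup_iA_i$, with their outcomes and weights. By the Poisson property, the $\xi_i$ are independent given $\mathcal G$. We claim that

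$$E[\xi_i\mid\mathcal G]\prec\min(1,a_i)^{2/3}. \tag{10}$$

Every moment of $\xi_i$ is bounded by a power of $T$, so we may suppose that $a=a_i\le1$. Write $M_{u_i}=M^{\rm own}+g$, where $M^{\rm own}$ comes from $A_i$ and $g$ from $S_i\setminus A_i$. The first process is independent of $\mathcal G$, and the second is $\mathcal G$-measurable.

A hyperplane normal to $u_i$ meets the other slabs in area $O(Ta)$. Hence the variance per unit time is $O(Ta)$ for $g$ and $\sigma^2+O(Ta)$ for $M^{\rm own}$.

*The shared part.* Let $\tilde g$ interpolate $g$ linearly on a grid of mesh comparable to $a^{1/3}$. The jumps of $g$ are at most $Cn^{-1/3}$ times the weights. The inequalities of Doob and Rosenthal show that its largest oscillation over a grid interval is $O_\prec(a^{2/3}+n^{-1/3})$. Therefore

$$\sup|g-\tilde g|\prec a^{2/3},\qquad\int(\dot{\tilde g}+\lambda)^2\prec a^{2/3}.$$

Here we used $\lambda^2\le n^{-2/9}\le a^{2/3}$.

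*The unshared part.* We use a theorem of Sakhanenko (1985), also stated in Shao (1995). Independent centered variables $\zeta_j$ can be coupled with independent centered normal variables $\zeta_j^\circ$ of the same variances so that, for a given $b>2$,

$$E\max_k\Big|\sum_{j\le k}(\zeta_j-\zeta_j^\circ)\Big|^b\le C_b\sum_jE|\zeta_j|^b.$$

Apply this to the $O(Tn^{2/3})$ increments of $M^{\rm own}$ over intervals of length at most $n^{-2/3}$. Each has $b$th absolute moment $O(n^{-b/3})$. For large $b$, the coupling error exceeds $n^{-1/4}$ with probability $O(1/n)$.

Rescaling the normal increments to variance rate $\sigma^2$ changes their partial sums by $O_\prec(a)$, since $|\sqrt v-\sigma|\le|v-\sigma^2|/\sigma$. Oscillations within the intervals are $O_\prec(n^{-1/3})$. Thus, for each $\varepsilon>0$, we can couple $M^{\rm own}$ with $B$ so that $\sup|M^{\rm own}-B|\le n^\varepsilon a^{2/3}$, except with probability $O(1/n)$.

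*Combining the parts.* The map $D_z$ is 2-Lipschitz in the supremum norm. Apply (7) conditionally on $\mathcal G$ to $\tilde g+\lambda t$, shifting $\gamma$ up and down by twice the approximation errors. This gives

$$\Pr\{D_z(V_{u_i,\lambda})\ge\gamma\mid\mathcal G\}=\pi(z)+\Lambda_z(\tilde g+\lambda t)+O_\prec(a^{2/3})$$

at $z=z_i$. Also $E[\Lambda_zM_{u_i}\mid\mathcal G]=\Lambda_zg=\Lambda_z\tilde g+O_\prec(a^{2/3})$. This proves (10).

Conditional independence, (10) and Hölder's inequality now give, for every $\varepsilon>0$,

$$E\Big(\int\xi\,d\rho\Big)^\ell\le Cn^{\varepsilon-\ell\beta/3}\int\prod_{i\le\ell}\vartheta_i^{-\beta}\,d\rho^{\otimes\ell}.$$

Join each index to its nearest neighbor, breaking ties by a fixed ordering of pairs. The resulting undirected graph has no cycles, and each edge is used at most twice. So the product is bounded by the sum, over acyclic graphs on $\ell$ vertices, of $\prod_{\text{edges }ij}\vartheta(u_i,u_j)^{-2\beta}$.

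Since $2\beta<\alpha$, we have $\sup_v\int\vartheta(u,v)^{-2\beta}d\rho\prec1$. Integrating out end vertices one at a time bounds the integral by $O_\prec(1)$. As $\ell$ is arbitrary, Markov's inequality finishes the proof. *Q.E.D.*

Because Lemma 3 holds with overwhelming probability, we can substitute a cell chosen from the same data. This is what allows arbitrary depth. Take a grid of mesh $n^{-2}$ for $r$ that contains $r_0$.

**LEMMA 4** *For each grid point $r$, let $\rho_r$ be a nonrandom signed measure whose total variation satisfies the conditions of Lemma 3, uniformly in $r$. Evaluate all quantities at the grid point $r$ nearest to $\hat r$, and put $\hat\tau_u=n^{1/3}\{\hat s(\hat r,u)-s(r,u)\}$. Then, for some $c>0$,*

$$\int\left[1\{\hat\tau_u\ge z\}-\pi_u(z)-\Lambda_{u,z}(\widehat M_u+\hat\lambda_ut)\right]d\rho_r\prec n^{-1/6-c}.$$

*Proof:* We may take $\rho_r\ge0$. Replacing $R(\hat r)$ by $R(r)$ changes the sample gain by $O_\prec(1/n)$. Let $\eta=n^{-2/9}$. By (4)–(6), with overwhelming probability and for every $u$, we have $|\hat\tau_u|<T/2$, and $\hat\tau_u$ maximizes $V_{u,\hat\lambda_u}$ to within $\eta$.

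Partition the directions into $O(n^{2c(d-1)})$ nonrandom patches of diameter at most $n^{-2c}$. Since $\|\varphi_u-\varphi_v\|\le C|u-v|^{1/2}$, (2) shows that $\hat\lambda_u$ varies by $O_\prec(n^{-1/6-c})$ on each patch. It also gives $\hat\lambda_u\prec n^{-1/6}$.

On each patch, choose $\lambda^-\le\hat\lambda_u\le\lambda^+$ from a grid of mesh $1/n$ in $[-n^{-1/8},n^{-1/8}]$, with $\lambda^+-\lambda^-\prec n^{-1/6-c}$. The quantity $D_z(V_{u,\lambda})$ is nondecreasing in $\lambda$, so

$$1\{D_z(V_{u,\lambda^-})\ge2\eta\}\le1\{\hat\tau_u\ge z\}\le1\{D_z(V_{u,\lambda^+})\ge-\eta\}.$$

Lemma 3 applies simultaneously to all patches and all grid values of $r$ and $\lambda$. By (6) and the bound on $\Lambda$, the total error is

$$O_\prec\big(n^{2c(d-1)-\beta/3}+n^{-1/6-c}+n^{-1/4}\big).$$

Since $\beta>1/2$, a sufficiently small $c$ gives the result. *Q.E.D.*

## Averages of hyperplanes

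The derivative of one threshold with respect to $P$ involves surface measure on a hyperplane, so it has no square-integrable representer in the sense of Newey (1994). An average of hyperplanes can have one.

For a signed measure $\kappa$ on a fixed bounded set of pairs $(u,s)$, let $\mathcal B\kappa$ be the $\kappa$-mixture of the surface measures on $\{u'x=s\}$. Let $\|\kappa\|_*$ be the supremum of $|\int f\,d\kappa|$ over 1-Lipschitz $f$ bounded by one.

**LEMMA 5** *Suppose that $\kappa$ is $\alpha$-diffuse with constant $A$, where $\alpha>1$. Then $\mathcal B\kappa$ has a Lebesgue density on $\mathcal X$. For some $b>2$ and $c>0$, this density satisfies*

$$\|\mathcal B\kappa\|_{L^b(\mathcal X)}\le CA,\qquad\|\mathcal B\kappa\|_{L^2(\mathcal X)}\le CA^{1-c}\|\kappa\|_*^c.$$

*Proof:* Multiply $\mathcal B\kappa$ by a smooth compactly supported function equal to one on $\mathcal X$, and let $g(\zeta)$ be the Fourier transform of the product. Integration by parts within each hyperplane gives

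$$|g(\zeta)|\le C\int\{1+\mathrm{dist}(\zeta,\mathbb Ru)\}^{-2d}\,d|\kappa|.$$

For $j\ge1$, on the shell $j\le|\zeta|\le2j$, the right side is at most $CAj^{-\alpha}$ and has integral at most $CAj$. Hence $|g|^2$ has integral at most $CA^2j^{1-\alpha}$ on that shell. Summing over dyadic shells bounds a Sobolev norm of positive order, and Sobolev embedding gives the first claim.

The transform of a single cut-off hyperplane is Lipschitz in $(u,s)$ with constant $C(1+|\zeta|)$. Thus $|g(\zeta)|\le C(1+|\zeta|)\|\kappa\|_*$, and

$$\int|g|^2\le Cj^{d+2}\|\kappa\|_*^2+CA^2j^{1-\alpha}.$$

Optimizing over $j$ gives the second claim. *Q.E.D.*

## Random forest model

**THEOREM 1** *Suppose that Assumptions 1–3 hold for target (a) or target (b). There are $\psi\in L^2(P)$ and $c>0$ such that, for both $Q_n=P_n$ and $Q_n=P_n^*$,*

$$E\left[\Phi(Q_n)-\Phi(P)-(Q_n-P)\psi\right]^2\le Cn^{-1-c}. \tag{11}$$

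*Moreover, $V_\Phi=\mathrm{Var}\,\psi(X,Y)\ge v_0$. Consequently:*

*(i) $\sqrt n\{\Phi(P_n)-\Phi(P)\}\xrightarrow{d}N(0,V_\Phi)$.*

*(ii) Given the data, $\sqrt n\{\Phi(P_n^*)-\Phi(P_n)\}$ converges weakly in probability to the same law.*

*(iii) The bagged forest $E[\Phi(P_n^*)\mid\text{data}]$ differs from $\Phi(P_n)$ by $o_p(n^{-1/2})$.*

*Proof:*

*Step 1: changing one node at a time.* Start with the population tree. In breadth-first order, switch each node from the population splitting rule to the sample rule. Nodes not yet switched apply the population rule to their current cells. At the end, switch the leaf means.

Consider the switch at one node, and fix all directions outside its subtree. Give the node the split $(u,s)$, and integrate its subtree's contribution against $q$ over the descendants' directions. The result has the form

$$\mathcal H(r,u,s)=H(r,u,s)+J(r,u,s)1\{u'x_0\le s\}.$$

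For target (a), $J=0$ and $H$ has bounded derivatives in $(r,s)$ through order two.

For target (b), we route $x_0$ from this node downward, postponing the factor $1\{x_0\in R(r)\}$ to Step 4. Then $H$ and $J$ are $C^2$ in $(r,u,s)$. Indeed, the descendants' routing functions $u'x_0-s$ have a block-triangular Jacobian in their directions. By Assumption 3, those that vanish have independent gradients, so they can be used as local $C^3$ coordinates.

The effect of the switch is

$$\mathcal E=\int\left[\mathcal H(\hat r,u,\hat s(\hat r,u))-\mathcal H(\hat r,u,s(\hat r,u))\right]\nu(du).$$

Note that $\hat r$ does not depend on $u$.

*Step 2: reduction to Lemma 4.* We construct nonrandom measures $\rho_r$ and $b_r$ such that, at the grid point $r$ nearest to $\hat r$,

$$\mathcal E=n^{-1/3}\int[1\{\hat\tau_u\ge z\}-1\{0\ge z\}]\,d\rho_r+O_\prec(n^{-2/3}), \tag{12}$$

$$\int\Gamma\,d\rho_r=\int\!\!\int_{-T/2}^{T/2}\Gamma(u,z)\,dz\,b_r(du)+O_\prec(n^{-1/3}). \tag{13}$$

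Here $\Gamma$ is any function whose supremum and Lipschitz constant in $u$ are $O_\prec(1)$.

Taylor expansion of $H$ and $J$ contributes

$$b_r(du)=[\partial_sH+1\{u'x_0\le s\}\partial_sJ]\,\nu(du),\qquad\rho_r=b_r(du)\,dz,\quad|z|\le T/2,$$

evaluated at $s=s(r,u)$. This uses the fact that the bracket in (12) integrates over $z$ to $\hat\tau_u$. For target (a), the construction is complete.

For target (b), the indicator can also change. Put $z_u=n^{1/3}\{u'x_0-s(r,u)\}$. A change occurs only on the band $|z_u|\le T/2$, which has measure $O(Tn^{-1/3})$ by transversality. Add to $\rho_r$ the measure

$$n^{1/3}J\,1\{|z_u|\le T/2\}\,\nu(du)\,\delta_{z_u}(dz).$$

Add to $b_r$ the surface measure on $\{z_u=0\}$ weighted by $J/|\nabla_u(u'x_0-s)|$. The variation of $J$ on the band costs $O_\prec(n^{-2/3})$, so (12) holds. The coarea formula gives (13). Both added measures are $(L-2)$-diffuse, and $L-2>1$.

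In either case, $\rho_r$ satisfies Lemma 4, $b_r$ has a bounded diffuseness constant, and $\|b_r-b_{r_0}\|_*\le C|r-r_0|$.

The function $\pi_u(z)-1\{0\ge z\}$ is odd in $z$ away from zero. By (13), its $\rho_r$-integral is $O_\prec(n^{-1/3})$. Lemma 4 therefore gives

$$\mathcal E=n^{-1/3}\int\Lambda_{u,z}(\widehat M_u+\hat\lambda_ut)\,d\rho_r+O_\prec(n^{-1/2-c}). \tag{14}$$

*Step 3: the linear term.* Let $\kappa_{n,r}$ be the image of $k_u(z,t)\,dt\,\rho_r(du,dz)$ under $(u,z,t)\mapsto(u,s(r,u)+n^{-1/3}t)$. Let $\kappa_0$ be the image of $h^{-1}b_{r_0}$ under $u\mapsto(u,s(r_0,u))$. Define

$$\Psi_r(\kappa)(x,y)=\int\varphi_u(x,y)\,d\kappa+1_{R(r)}(x)\{\mathcal B(e_0\kappa)(x)+y\,\mathcal B(e_1\kappa)(x)\}.$$

By the definitions of $\widehat M$ and $\hat\lambda$, the leading term in (14) is exactly $\Delta_n\psi_{n,r}$, where $\psi_{n,r}=\Psi_r(\kappa_{n,r})$. Also $\sup|\psi_{n,r}|\prec n^{1/3}$.

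Equations (8) and (13) give $\|\kappa_{n,r}-\kappa_0\|_*\prec n^{-1/3}+|r-r_0|$. Put $\psi_0=\Psi_{r_0}(\kappa_0)$. We obtain

$$\|\psi_{n,r}-\psi_0\|\le Cn^{-c}\qquad\text{for }|r-r_0|\le n^{-1/4}. \tag{15}$$

For the first term of $\Psi$, this follows because $\varphi$ is Hölder continuous in $(r,u)$ as an element of $L^2(P)$. For the second, use the $L^2$ bound of Lemma 5 for the change of measure. Use its $L^b$ bound and Hölder's inequality for the change of cell.

Apply (2) to the polynomially many functions $n^{-2/5}(\psi_{n,r}-\psi_{n,r_0})$. This replaces the random $r$ in (14) by $r_0$ at cost $O_\prec(n^{-1/2-c})$. Next use (15) and $E(\Delta_nf)^2\le2\|f\|^2/n$ to replace $\psi_{n,r_0}$ by $\psi_0$. The $O_\prec$ remainders are bounded by powers of $n$, so their exceptional events are negligible in mean square. Hence

$$E(\mathcal E-\Delta_n\psi_0)^2\le Cn^{-1-c}.$$

The function $\psi_0$ does not involve $\sigma$, so it is the same for $P_n$ and $P_n^*$.

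*Step 4: leaves and summation.* Consider a leaf with sample cell $\widehat R$ and population cell $R$. Since $P(\widehat R\triangle R)\prec n^{-1/3}$, (2) shows that switching its mean changes its prediction by

$$\Delta_n[(y-E[Y\mid X\in R])1_R]/P(R)+O_\prec(n^{-2/3}).$$

For target (a), this is multiplied by $\int_{\widehat R}w=\int_Rw+O_\prec(n^{-1/3})$.

For target (b), each node and leaf term is multiplied by $1\{x_0\in\widehat R\}$. With overwhelming probability this equals $1\{x_0\in R\}$, unless a population ancestor hyperplane is within $n^{-1/4}$ of $x_0$. Such directions have measure $O(n^{-1/4})$, and each term has root mean square $O(n^{-1/2})$. They therefore contribute $O(n^{-3/4})$.

Integrate over the directions held fixed and sum over nodes and leaves. Minkowski's inequality gives (11), with $\psi$ the corresponding sum of $L^2(P)$-valued integrals.

*Step 5: consequences.* The function $\psi$ is affine in $y$. Call its slope $\psi_1(x)$. The coefficient of $y$ in $\chi_\delta$ has mean $2P(Y1_R)$ for every $\delta$. Differentiating in $\delta$ shows that each internal node contributes zero to $E\psi_1(X)$. The leaves contribute one in total. Thus

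$$V_\Phi\ge E[\psi_1(X)^2\,\mathrm{Var}(Y\mid X)]\ge v_0.$$

Part (i) is now the central limit theorem. For (ii), subtract the two versions of (11) and apply the bootstrap theorem for a mean with finite variance (Bickel and Freedman, 1981). For (iii), apply conditional Jensen's inequality to (11). *Q.E.D.*

# 4 A Linear Design

We use a simple design to show that the thresholds cannot be lowered. Let $X$ be uniform on $[-1,1]^d$ with $d\ge3$, and let $Y$ be binary with mean $\frac12+\frac14X_1$. Take $K=m=1$. The direction lies in the span of the first $L$ axes. It has a smooth density supported on a small cap around the first axis and positive at its center. For $L=1$, it is the first axis itself.

Along that axis, $\theta_\pm(s)=\frac12+\frac18(s\pm1)$ and the gain is $\frac14+\frac1{64}(1-s^2)$. All directions in a small cap are therefore regular. By symmetry and uniqueness, their population thresholds are zero.

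Take $w(x)=3\cdot2^{-d}x_1^2$. For $L=1$, the weighted prediction at threshold $s$ is $\frac12+\frac18(s-s^3)$. Sampling error in the leaf means at a given threshold is uniformly $O_\prec(n^{-1/2})$. The cube-root limit of the split (Banerjee and McKeague, 2007) then gives

$$n^{1/3}\{\Phi(P_n)-\Phi(P)\}\xrightarrow{d}\tau^\circ/8.$$

So averaging over covariates does not by itself improve the rate. For $L\ge3$, Theorem 1 gives the rate $\sqrt n$. For $L\ge4$, it also applies at $x_0=(0,\frac12,0,\dots,0)$, since $u'x_0-s=u_2/2$ is transversal.

Let $P^f$ denote this design with $f$ added to the regression function.

**THEOREM 2** *In this design, with a sufficiently small cap, consider target (a) with $L\le2$, or target (b) at $x_0$ with $L=3$. For every $A<\infty$ there is a smooth $f$ such that every sequence of estimators $\widehat\Phi_n$ satisfies*

$$\liminf_{n\to\infty}\ \max_{Q\in\{P,\,P^{f/\sqrt n}\}}Q^{\otimes n}\left\{\sqrt n\,|\widehat\Phi_n-\Phi(Q)|>A\right\}\ge\tfrac14.$$

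*Proof:* Along the path $P^{\varepsilon f}$, the derivative of the gain at $\varepsilon=0$ is $\sum_\pm2\theta_\pm\int_{R^\pm}fp$. By the implicit function theorem, the derivative of the threshold is

$$\dot s(u)=\frac{2(\theta_--\theta_+)}{h}\int_{u'x=0}fp\,dS+O(\|f\|).$$

The coefficient is negative and bounded away from zero. Let $\dot\Phi(f)$ be the derivative of the target.

For target (a), $\dot\Phi(f)=\int a(u)\dot s(u)\,d\Pi+O(\|f\|)$, where $a(u)$ is close to $1/8$. All the hyperplanes contain the subspace $\mathcal V=\{x_1=x_2=0\}$.

For target (b), the changes in leaf values contribute $O(\|f\|)$, by Lemma 5 with $\alpha=2$. The change in routing contributes the integral of $(\theta_--\theta_+)\dot s(u)$ against a nonzero positive measure on $\{u_2=0\}$. All these hyperplanes contain $\mathcal V=\{x_1=x_3=0\}$.

In either case, let $f_\delta(x)=\{\delta^2+\mathrm{dist}(x,\mathcal V)^2\}^{-1/2}$. Since $\mathcal V$ has codimension two, $\|f_\delta\|^2\le C\log(1/\delta)$. The integral of $f_\delta p$ over any hyperplane containing $\mathcal V$ is at least $c\log(1/\delta)$. Hence $|\dot\Phi(f_\delta)|/\|f_\delta\|\to\infty$ as $\delta\to0$.

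We may therefore choose $f$ with $|\dot\Phi(f)|>2A$ and $\|f\|$ arbitrarily small. For large $n$, the Kullback–Leibler divergence between the two sample distributions is at most $C\|f\|^2$. Their total variation distance can thus be made at most $1/2$, while their targets differ by more than $2A/\sqrt n$. The two error probabilities then sum to at least $1/2$. *Q.E.D.*

# 5 Application

We maintain Assumptions 1–3 for target (a).

## 5.1 Lift Estimates

Train the forest on $n$ unpromoted observations. Let $(X_i^1,Y_i^1)$, $i\le n_1$, be an independent i.i.d. sample of promoted observations with covariate density $w$ and bounded outcomes. The estimated lift and its population counterpart are

$$\widehat{\mathrm{Lift}}=\frac1{n_1}\sum_{i\le n_1}\{Y_i^1-F(X_i^1;P_n)\},\qquad\mathrm{Lift}=E[Y^1-F(X^1;P)].$$

**COROLLARY 1** *If $n/n_1\to a<\infty$, then*

$$\sqrt n\,(\widehat{\mathrm{Lift}}-\mathrm{Lift})\xrightarrow{d}N\left(0,\ V_\Phi+a\,\mathrm{Var}\{Y^1-F(X^1;P)\}\right).$$

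*Proof:* The error is the centered sample mean of $Y^1-F(X^1;P)$, minus $\Phi(P_n)-\Phi(P)$, plus a remainder. The first two terms are independent. Given the training data, the remainder has mean zero and variance at most $n_1^{-1}\int\{F(x;P_n)-F(x;P)\}^2w(x)\,dx$. This is $o_p(1/n_1)$ by (2) and (4). *Q.E.D.*

Under unconfoundedness, $\mathrm{Lift}$ differs from the average effect on the treated by $\int\{E[Y\mid X=x]-F(x;P)\}w(x)\,dx$. The corollary does not remove this approximation error.

## 5.2 The Number of Trees

Let $\Phi_B$ use $B$ independent draws from $\Pi$. If $B/n\to\infty$, the simulation error is $o_p(n^{-1/2})$, so Theorem 1(i) holds for $\Phi_B(P_n)$.

Far fewer trees suffice if the target is the population forest $\Phi_B(P)$ with the same draws. Each tree's weighted average has estimation error $O_\prec(n^{-1/3})$. Conditioning on the data gives

$$E\left[\{\Phi_B(P_n)-\Phi_B(P)\}-\{\Phi(P_n)-\Phi(P)\}\right]^2\prec n^{-2/3}/B.$$

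Thus $B\ge n^{1/3+\varepsilon}$ trees, for any $\varepsilon>0$, yield the same normal limit.

# 6 Conclusion

Model combination can turn cube-root trees into a parametric-rate estimator when the trees' errors come from nearly disjoint parts of the sample. For regular forests of fixed depth, a set of split directions of dimension greater than one achieves this for weighted averages of predictions. The forest is then asymptotically a sample mean, and the ordinary bootstrap applies. With fewer directions, the population forest itself may be impossible to estimate at the parametric rate. We leave open the treatment of untrimmed forests whose population splits tie or degenerate, and of depth that grows with the sample.
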